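# The Pareto frontier of equally-treating, replacement monotonic, strategy-proof rules with multidimensional single-peaked preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several divisible commodities must be fully divided among agents with multidimensional single-peaked preferences. We ask which strategy-proof rules cannot be improved upon when rules may use entire preferences and not just peaks. We show that: (i) for any number of agents, the multidimensional uniform rule is Pareto-dominated by no other strategy-proof rule, and the same holds for every strategy-proof, own-peak-only and same-sided rule; (ii) with at least three agents, every strategy-proof rule satisfying equal treatment in physical terms and multidimensional replacement monotonicity is dominated either by the multidimensional uniform rule or by a "fixed-proportion uniform rule", which rations along a single line through equal division; and (iii) with at least three agents, these are exactly the equally-treating rules that are undominated among strategy-proof and replacement monotonic rules. Results (ii) and (iii) assume no continuity, unanimity or peak-only property of the rule.

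*Journal of Economic Literature* Classification Numbers: D63, D71, D78

## 1 Introduction

When one commodity is divided among agents with single-peaked preferences, incentives, efficiency and fairness together single out the uniform rule (Sprumont, 1991; Ching, 1994). With several commodities, efficiency has to be given up (Amorós, 2002). The usual response is to apply the uniform rule to each commodity separately. Morimoto, Serizawa and Ching (2013) characterize this "multidimensional uniform rule" by strategy-proofness, unanimity, symmetry and non-bossiness.

Anno and Sasaki (2013) proposed a second-best standard: a strategy-proof rule should not be Pareto-dominated by another strategy-proof rule. For two agents, they show that the multidimensional uniform rule meets this standard, and they characterize it among rules that rely on peaks. Bonifacio (2025) treats any number of agents by means of "multidimensional replacement monotonicity". Under this property, when a change in one agent's report raises her amount of a commodity, nobody else's amount of it rises. His analysis requires both the rule and its potential improvements to be "own-peak-only".

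That requirement matters for a second-best question. The multidimensional uniform rule is inefficient because it ignores differences in marginal rates of substitution, and a rule that looks only at peaks cannot see those differences. Two questions therefore remain. Can the rule be improved by using more information? And which other fair rules become second-best once that information is allowed?

The answer to the first question is no, for any number of agents and with no condition on the improving rule other than strategy-proofness (Theorem 1).

Our main result (Theorem 2) answers the second question for rules satisfying equal treatment in physical terms and multidimensional replacement monotonicity. Fix a line through equal division, ask each agent for her best point on it, and ration these demands uniformly. We call the result a "fixed-proportion uniform rule". With three or more agents, every strategy-proof rule with the two properties is dominated by the multidimensional uniform rule or by a fixed-proportion uniform rule. Within this class, then, a designer may reallocate commodities one by one, or she may let agents exchange them in one fixed proportion, but she cannot combine the two.

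These rules are exactly the equally-treating ones that are undominated among strategy-proof and replacement monotonic rules (Theorem 3). We also obtain a characterization of the multidimensional uniform rule under the unrestricted standard of Anno and Sasaki, with no informational axiom (Corollary 2).

Fixed-proportion trading is due to Barberà and Jackson (1995), who characterize it in classical exchange economies. Their preferences are monotone, and when everyone wants as much as possible of every commodity the multidimensional uniform rule prescribes no trade. Theorem 2 shows that their idea and Sprumont's together exhaust the frontier of our class.

Our two-agent argument uses the option sets of Barberà and Peleg (1990). It is related to work on voting with restricted ranges by Border and Jordan (1983), Barberà, Massó and Serizawa (1998) and Nehring and Puppe (2007). It is closest in spirit to Barberà, Massó and Neme (2005), where separable preferences over a hypercube severely limit the ranges of non-dictatorial rules.

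Section 2 presents the model. Section 3 gives the sufficient condition for being undominated. Section 4 describes the frontier, and Section 5 returns to the multidimensional uniform rule. Section 6 discusses what remains open. The proofs of the theorems are in Appendix A.

## 2 Model and properties

Let $N=\{1,\dots,n\}$ be the set of agents and $L=\{1,\dots,l\}$ the set of goods, with $n\ge2$ and $l\ge2$. The endowment of good $\ell$ is $\Omega^\ell>0$. We measure bundles as **net trades from equal division**. The consumption set is thus
$$X=\prod_{\ell\in L}\Big[-\tfrac1n\Omega^\ell,\ \tfrac{n-1}{n}\Omega^\ell\Big],$$
equal division is the origin, and an allocation is a list $x\in X^n$ with $\sum_i x_i=0$.

We write $[y,z]$ for the box of points lying coordinatewise between $y$ and $z$, and $e_\ell$ for the $\ell$-th unit vector. The Euclidean and $\ell^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$.

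**Definition 1.** A continuous and strictly convex preference $R_i$ on $X$, with strict part $P_i$, is **multidimensional single-peaked** if it has a peak $p(R_i)\in X$ such that $y\,P_i\,z$ whenever $y\in[p(R_i),z]$ and $y\ne z$.

Let $\mathcal R$ be the set of all such preferences. For $y\in X$, let $E_y\in\mathcal R$ be the preference represented by $-\|\cdot-y\|^2$. A **rule** $\varphi$ assigns an allocation to each $R\in\mathcal R^n$. The following properties are required for all profiles, agents, alternative reports and goods.

**Strategy-proofness:** $\varphi_i(R)\,R_i\,\varphi_i(R_i',R_{-i})$.

**Equal treatment (in physical terms):** $R_i=R_j$ implies $\varphi_i(R)=\varphi_j(R)$.

**Multidimensional replacement monotonicity:** $\varphi_i^\ell(R'_i,R_{-i})\ge\varphi_i^\ell(R)$ implies $\varphi_j^\ell(R'_i,R_{-i})\le\varphi_j^\ell(R)$ for each $j\neq i$.

**Non-bossiness:** $\varphi_i(R'_i,R_{-i})=\varphi_i(R)$ implies $\varphi(R'_i,R_{-i})=\varphi(R)$.

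**Own-peak-onliness:** $p(R_i')=p(R_i)$ implies $\varphi_i(R'_i,R_{-i})=\varphi_i(R)$.

**Same-sidedness:** $\sum_jp^\ell(R_j)\ge0$ implies $\varphi_i^\ell(R)\le p^\ell(R_i)$, and $\sum_jp^\ell(R_j)\le0$ implies $\varphi_i^\ell(R)\ge p^\ell(R_i)$.

**Egalitarian lower bound:** $\varphi_i(R)\,R_i\,0$.

From now on we drop the qualifiers "in physical terms" and "multidimensional" from the second and third properties.

**Remark 1.** Suppose a change in one agent's report changes her amount of a good by $\Delta$. Under *replacement monotonicity*, the total amount of that good held by any set of other agents changes by a number between $0$ and $-\Delta$. In particular, the rule is *non-bossy*. For $n=2$, *replacement monotonicity* always holds.

For $t\in\mathbb R^n$, the one-dimensional **uniform allocation** is
$$U_i(t)=\begin{cases}\min\{t_i,\lambda\}&\text{if }\sum_jt_j\ge0,\\ \max\{t_i,\lambda\}&\text{if }\sum_jt_j\le0,\end{cases}$$
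where $\lambda$ solves $\sum_jU_j(t)=0$. Note that $U_i(t)$ lies between $0$ and $t_i$. For single-peaked preferences with peaks $t$, this rule is *strategy-proof* and *replacement monotonic* (Sprumont, 1991; Barberà, Jackson and Neme, 1997).

**Multidimensional uniform rule, $u$:** $u_i^\ell(R)=U_i\big(p^\ell(R_1),\dots,p^\ell(R_n)\big)$.

This rule satisfies all of the properties above.

## 3 Pareto-undominated strategy-proof rules

A rule $\psi$ **dominates** $\varphi$, written $\psi\succcurlyeq\varphi$, if $\psi_i(R)\,R_i\,\varphi_i(R)$ for each $R$ and each $i$.

**Definition 2.** A rule $\varphi$ in a class $\Psi$ is **undominated in $\Psi$** if $\psi\in\Psi$ and $\psi\succcurlyeq\varphi$ imply $\varphi\succcurlyeq\psi$. It is **strongly undominated in $\Psi$** if they imply $\psi=\varphi$.

We consider three classes:

- $\Phi^{sp}$, all *strategy-proof* rules;
- $\Phi^{m}$, the *strategy-proof* and *replacement monotonic* rules;
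- $\Phi^\star$, the *strategy-proof* and *own-peak-only* rules.

Anno and Sasaki (2013) work with $\Phi^{sp}$, and Bonifacio (2025) with $\Phi^\star$.

**Theorem 1.** *Every strategy-proof, own-peak-only and same-sided rule is strongly undominated in $\Phi^{sp}$.*

*Proof.* See Appendix A.2. ∎

The two-agent case is contained in Theorem 3 of Anno and Sasaki (2013). The multidimensional sequential rules of Bonifacio (2025) depend only on peaks, and they are *strategy-proof* and *same-sided* by his Lemma 3. So his Theorem 2 extends from $\Phi^\star$ to $\Phi^{sp}$.

**Corollary 1.** *The multidimensional uniform rule, like every multidimensional sequential rule, is strongly undominated in $\Phi^{sp}$.*

## 4 Fixed-proportion uniform rules and the frontier

Call $d\in\mathbb R^l$ **oblique** if it has at least two nonzero coordinates. By strict convexity, each $R_i\in\mathcal R$ is single-peaked on the segment $X\cap\mathbb Rd$. Denote its best point there by $\tau_d(R_i)\,d$.

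**Fixed-proportion uniform rule, $f^d$:** For oblique $d$,
$$f^d_i(R)=U_i\big(\tau_d(R_1),\dots,\tau_d(R_n)\big)\,d.$$

This rule inherits *strategy-proofness*, *equal treatment*, *replacement monotonicity* and the *egalitarian lower bound* from $U$. It is not *own-peak-only*.

To see how it differs from $u$, let $l=2$ and $d=(1,-1)$, and suppose all peaks exceed equal division in both goods. Then $u$ prescribes no trade. If some agents would like to swap good 2 for good 1 at par and others the reverse, $f^d$ lets them do so. On the other hand, $f^d$ cannot transfer good 1 alone from an agent who has too much of it to one who has too little.

The following is our main result.

**Theorem 2.** *Let $n\ge3$, and let $\varphi$ satisfy strategy-proofness, equal treatment and replacement monotonicity. Then one of the following holds:*

*(i) $u_i(R)\in[\varphi_i(R),p(R_i)]$ for each $R$ and each $i$;*

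*(ii) there is an oblique $d$ such that, for each $R$ and each $i$, $\varphi_i(R)\in\mathbb Rd$ and $f_i^d(R)$ lies on the segment from $\varphi_i(R)$ to $\tau_d(R_i)d$.*

*Hence $\varphi$ is dominated by $u$ or by some $f^d$, and each agent is strictly better off under the dominating rule whenever it changes her bundle.*

*Proof.* See Appendix A.3. ∎

The proof first shows that when only two agents trade, either all trades lie on a line or each agent's trade lies between zero and her peak in every good. It then carries this dichotomy to $n$ agents. Finally, it uses a third agent to exclude gaps in the sets of available trades.

**Theorem 3.** *Let $n\ge3$. A rule in $\Phi^m$ satisfying equal treatment is undominated in $\Phi^m$ if and only if it is $u$ or $f^d$ for some oblique $d$. All of these rules are strongly undominated in $\Phi^m$.*

*Proof.* See Appendix A.4. ∎

The next example shows that Theorem 2 fails for $n=2$, and that it fails for every $n$ if *replacement monotonicity* is weakened to *non-bossiness*.

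**Example 1** (All-or-nothing trade, in the spirit of Barberà and Jackson, 1995). Fix a small vector $v\neq0$. Call $i$ a buyer if $(n-1)v\,P_i\,0$, and a seller if $-v\,P_i\,0$. By convexity, nobody is both. If there are one buyer and $n-1$ sellers, give $(n-1)v$ to the buyer and $-v$ to each seller. Otherwise give everyone $0$.

Each agent chooses between $0$ and at most one other bundle, which is determined by the others. So the rule is *strategy-proof*. It is also *equally-treating* and *non-bossy*.

Now let one agent report $E_{\frac34(n-1)v}$ and the others $E_{-v}$. The sellers receive their peaks. They do not receive them under $u$ or under any $f^d$, so none of these rules dominates this one. ◊

## 5 The multidimensional uniform rule

A rule is **collinear** if all the bundles it ever assigns lie on one line through equal division.

**Corollary 2.** *Let $n\ge2$. The multidimensional uniform rule is the only non-collinear rule that is undominated in $\Phi^{sp}$ and satisfies equal treatment and replacement monotonicity.*

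*Proof.* The rule $u$ has these properties, by Corollary 1. Any other such rule satisfies statement (i) of Theorem 2. For $n\geq3$ this is the theorem, and for $n=2$ it is shown at the end of Appendix A.3. Being undominated, the rule then equals $u$. ∎

**Remark 2** (A comparison with Theorem 3 in Bonifacio, 2025). That theorem characterizes $u$ as the only rule undominated in $\Phi^\star$ that is *replacement monotonic* and gives indifferent bundles to agents with the same preference. For $n\ge3$, uniqueness follows from Theorem 2.

Indeed, such a rule depends only on the profile of peaks, by *non-bossiness*. Suppose two agents with the same preference received different bundles. By Lemma 1 below, some preference with the same peak ranks these bundles strictly, and both agents could report it without changing the allocation. So *equal treatment* holds in physical terms.

If case (i) of Theorem 2 applies, the rule is $u$. Suppose case (ii) applies, with $d^1d^2\ne0$, and that some agent can obtain $y\neq0$. She can also obtain $0$, by Lemma 3. With peak $y^1e_1$, fact (O3) below gives her the bundle $y^1e_1$, which is not in $\mathbb Rd$. So the rule is equal division, which $u$ strictly improves upon.

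This derivation avoids Lemma 12 of that paper. The proof of that lemma modifies a rule at one profile of peaks and claims that *strategy-proofness* is preserved. The claim fails for equal division, since an agent whose peak is near the distinguished one can gain by reporting the latter.

## 6 Final comments

Within our class, *own-peak-onliness* hides exactly one family of second-best rules, namely uniform rationing along an oblique line. It hides no improvement on the multidimensional uniform rule.

Three questions remain. First, we prove that $f^d$ is undominated in $\Phi^m$. For $n\ge3$, we have not determined whether a *strategy-proof* rule violating *replacement monotonicity* can dominate it. Second, Theorem 2 uses *equal treatment* in physical terms, and we do not know whether the welfare version suffices. Third, Example 1 is discontinuous. It would be interesting to know whether *non-bossiness* can replace *replacement monotonicity* in Theorem 2 for continuous rules.

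## A Proofs

### A.1 Preliminary results

Call $v:X\to\mathbb R$ **weakly peaked at $p$** if it is continuous and concave and $v(y)\ge v(z)$ whenever $y\in[p,z]$. The minimum of two such functions is again weakly peaked at $p$. For $\varepsilon>0$, the function $v-\varepsilon\|\cdot-p\|^2$ represents a preference in $\mathcal R$ with peak $p$.

For any $h\in\mathbb R^l$, the function $h\cdot y-\varepsilon\|y\|^2$ is a sum of strictly concave functions of one coordinate each. So it also represents a preference in $\mathcal R$.

The first lemma is a uniform version of Lemma 1 in Amorós (2002).

**Lemma 1.** *Let $p,w\in X$, and let $C\subseteq X$ be closed and disjoint from $[p,w]$. Some preference in $\mathcal R$ with peak $p$ ranks $w$ strictly above every point of $C$.*

*Proof.* The function $v=-\operatorname{dist}(\cdot,[p,w])$ is weakly peaked at $p$, vanishes at $w$, and is bounded away from zero on $C$. Take $v-\varepsilon\|\cdot-p\|^2$ with $\varepsilon$ small. ∎

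The **option set** of agent $i$ is $O_i(R_{-i})=\{\varphi_i(R_i,R_{-i}):R_i\in\mathcal R\}$. For a *strategy-proof* rule we use three facts, often without mention.

- **(O1)** Each agent receives a best point of her option set. If her peak is in the closure of that set, she receives her peak. Hence option sets are closed.
- **(O2)** Under *non-bossiness*, an agent can switch to any preference whose peak is her current bundle without changing the allocation.
- **(O3)** Under *own-peak-onliness*, $\varphi_i(R)\in[p(R_i),z]$ for each $z\in O_i(R_{-i})$. Otherwise Lemma 1 gives a preference with the same peak that ranks $z$ above $\varphi_i(R)$.

The next fact about the uniform allocation is standard.

**Lemma 2.** *Let $t,x\in\mathbb R^n$ with $\sum_ix_i=0$. Suppose that $x_i<t_i$ implies $x_i=\max_jx_j$, and that $x_i>t_i$ implies $x_i=\min_jx_j$. Then $U_i(t)$ lies between $x_i$ and $t_i$ for each $i$.*

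*Proof.* If $\sum_it_i=0$, then $U(t)=t$. By symmetry, assume $\sum_it_i>0$, so that $\lambda<\max_it_i$. Let $b=\max_jx_j$. Since $x_i\ge\min\{t_i,b\}$ for each $i$,
$$\sum_i\min\{t_i,b\}\le0=\sum_i\min\{t_i,\lambda\}.$$
Hence $b\le\lambda$. So either $U_i(t)=t_i$, or $x_i\le\lambda=U_i(t)<t_i$. ∎

### A.2 Proof of Theorem 1

Let $\varphi$ be as in the theorem, and let $\psi\in\Phi^{sp}$ dominate it. Suppose $\psi(\bar R)\ne\varphi(\bar R)$ for some $\bar R$.

For each $\eta>0$ there is $\omega(\eta)\in(0,\eta]$ such that, for all $j\in N$ and $w,y,z\in X$,
$$w\in[p(\bar R_j),z],\quad y\,\bar R_j\,w,\quad\|y-w\|_1\ge\eta\quad\Longrightarrow\quad\|y-z\|_1\ge\omega(\eta).\tag{1}$$
Indeed, the triples satisfying the left side form a compact set. On this set $y\ne z$, since $y=z$ would give $w\,\bar P_j\,y$.

Put $\eta_1=\max_j\|\psi_j(\bar R)-\varphi_j(\bar R)\|_1$ and $\eta_{k+1}=\omega(\eta_k)/n$. Choose $\varepsilon>0$ with $\varepsilon\,(\operatorname{diam}X)^2<\eta_{n+1}$. To *convert* an agent at $y$ is to give her the preference represented by $-\|\cdot-y\|_1-\varepsilon\|\cdot-y\|^2$.

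We claim that for each $k=1,\dots,n+1$ there is a profile $R$, obtained from $\bar R$ by converting $k-1$ distinct agents, at which some unconverted agent $j$ has $\|\psi_j(R)-\varphi_j(R)\|_1\ge\eta_k$. This is absurd for $k=n+1$, so the claim proves the theorem.

The claim holds for $k=1$. Given $R$ and $j$ for some $k\le n$, convert $j$ at $y=\psi_j(R)$, and call the new profile $R'$. Write $p_i=p(R_i')$ and
$$D_i=\|\psi_i(R')-p_i\|_1-\|\varphi_i(R')-p_i\|_1 .$$
By (O1), $\psi_j(R')=y=p_j$. By (O3), we may apply (1) with $w=\varphi_j(R)$ and $z=\varphi_j(R')$. This gives $D_j\le-\omega(\eta_k)$.

*Same-sidedness* and feasibility give
$$\sum_i\|\varphi_i(R')-p_i\|_1=\Big\|\sum_ip_i\Big\|_1\le\sum_i\|\psi_i(R')-p_i\|_1,$$
that is, $\sum_iD_i\ge0$. So $D_i\ge\eta_{k+1}$ for some $i\ne j$.

A converted agent weakly prefers her bundle under $\psi$, so she has $D_i\le\varepsilon(\operatorname{diam}X)^2<\eta_{k+1}$. Therefore $i$ is unconverted. By the triangle inequality, $\|\psi_i(R')-\varphi_i(R')\|_1\ge\eta_{k+1}$. This proves the claim. ∎

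### A.3 Proof of Theorem 2

Call an agent **inactive** if she reports $E_0$, and **active** otherwise. Under the *egalitarian lower bound*, inactive agents receive $0$.

**Lemma 3.** *Strategy-proofness, equal treatment and replacement monotonicity imply the egalitarian lower bound.*

*Proof.* It suffices to show that inactive agents receive $0$, since then $0$ belongs to every option set. We use induction on the number $m<n$ of active agents.

If all agents report the same preference, everyone receives $0$. By (O2), this persists as agents become inactive one at a time. This settles $m\le1$.

Let $m\geq2$. The inactive agents receive a common bundle. Let $\sigma$ be their total amount of good $\ell$, and suppose $\sigma>0$; the case $\sigma<0$ is symmetric. When an active agent $k$ becomes inactive, she and they receive $0$, by the induction hypothesis. By Remark 1, $\varphi_k^\ell(R)\le-\sigma$. Summing over the active agents gives $-\sigma\le-m\sigma$, a contradiction. ∎

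For $i\neq j$, let $K_{ij}$ be the set of bundles that $i$ receives at profiles where everyone other than $i$ and $j$ is inactive.

**Lemma 4.** *Let $\varphi$ be strategy-proof and meet the egalitarian lower bound. Either $K_{ij}$ is contained in a line through the origin, or $\varphi_i(R)\in[0,p(R_i)]$ whenever everyone other than $i$ and $j$ is inactive.*

*Proof.* Rename $i$ and $j$ as 1 and 2, and keep the others inactive. Let $F(R_1,R_2)$ be the bundle of agent 1. Agent 2 receives its negative, so we view her preference, after reflection, as a preference over the bundle of agent 1.

Thus $F$ is a *strategy-proof* choice of a common outcome from $K=K_{ij}$, and both agents find that outcome at least as good as $0$. We describe both option sets in terms of this outcome.

For $w\in K$, put $K_w=K\cap[0,w]$. Let $s\wedge t$ be the coordinatewise median of $0$, $s$ and $t$. It is the only point of $[0,s]\cap[0,t]\cap[s,t]$.

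Our arguments use only that each consumption set is a box containing $K$. So we may reverse coordinate axes whenever convenient.

**Step 1: If $R_2$ has peak $t\in K$, then $O_1(R_2)$ depends only on $t$, contains $t$, and lies in $[0,t]$.**

Some profile yields $t$, and it still does when agent 2 switches to $R_2$. So $t\in O_1(R_2)$.

Let $R_2'$ also have peak $t$, and suppose $y\in O_1(R_2)\setminus O_1(R_2')$. The set $C=\{z\in O_1(R_2'):y\,R_2\,z\}$ is closed and disjoint from $[y,t]$. By Lemma 1, some $R_1$ with peak $y$ ranks $t$ above all of $C$. Then $F(R_1,R_2)=y$. Since $t\in O_1(R_2')$, the outcome $F(R_1,R_2')$ is not in $C$. So $F(R_1,R_2')\,P_2\,y$, contradicting *strategy-proofness*.

Finally, if $y\notin[0,t]$, some preference with peak $t$ ranks $0$ above $y$. By the lower bound, $y\notin O_1(R_2)$.

The same statements hold with the agents interchanged.

**Step 2: $K$ is closed under $\wedge$, and $O_1(E_s)=O_2(E_s)=K_s$ for each $s\in K$. Moreover, $w\in O_2(R_1)$ implies $K_w\subseteq O_2(R_1)$.**

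We first show that, for any $R_1$, any $w\in O_2(R_1)$ and any $t\in K$,
$$O_2(R_1)\cap[0,t]\cap[t,w]\neq\emptyset.\tag{2}$$
Otherwise, Lemma 1 gives $R_2$ with peak $t$ that ranks $w$ above all of $O_2(R_1)\cap[0,t]$. By Step 1, $F(R_1,R_2)$ lies in that set. This contradicts (O1).

Take $R_1=E_s$ and $w=s$. Since $O_2(E_s)\subseteq[0,s]$, (2) gives $s\wedge t\in O_2(E_s)$. This proves closure under $\wedge$. Letting $t$ range over $K_s$ gives $O_2(E_s)=K_s$, and the claim for $O_1$ is symmetric. In particular, $K_s$ is closed.

Finally, if $t\in K_w$, then $[0,t]\cap[t,w]=\{t\}$. So (2) gives $t\in O_2(R_1)$.

**Step 3: Let $z\in K$ with $z\ge0$. Let $p=z-\delta e_\ell$ with $0<\delta\le z^\ell$, and suppose $[p,z]\cap K=\{z\}$. Then, for each $t\in K_z$ and each $m\ne\ell$ with $z^m>0$,**
$$\frac{z^\ell-t^\ell}{\delta}\ \ge\ \frac{z^m-t^m}{z^m}.\tag{3}$$

Suppose (3) fails. The function
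$$h(y)=\frac{\min\{y^m,z^m\}}{z^m}-\frac{\max\{y^\ell-p^\ell,0\}}{\delta}$$
is weakly peaked at $p$ and satisfies $h(z)=h(0)=0>h(t)$. Let
$$v=\min\{h,\ -\varepsilon\operatorname{dist}(\cdot,[p,z])\},$$
with $\varepsilon>0$ so small that $v(0)>v(t)$. The point $z$ is the unique maximizer of $v$ on $K_z$.

Let $R_1^\eta$ be represented by $v-\eta\|\cdot-p\|^2$, and put $w^\eta=F(R_1^\eta,E_z)$. This point is best for $R_1^\eta$ in the compact set $K_z$, so $w^\eta\to z$ as $\eta\to0$. By Step 2, $t\wedge w^\eta\in O_2(R_1^\eta)$. The lower bound then gives $(t\wedge w^\eta)\,R_1^\eta\,0$. In the limit $v(t)\ge v(0)$, a contradiction.

**Step 4: For each $w\in K$, either $K_w=[0,w]$ or $K_w\subseteq\mathbb Rw$.**

Assume $w\ge0$, and let $S=\{\ell:w^\ell>0\}$. The claim is trivial if $|S|\le1$, so let $|S|\geq 2$. For $\ell\in S$, consider the edge $A_\ell=[w-w^\ell e_\ell,w]$. If all these edges lie in $K$, closure under $\wedge$ gives $K_w=[0,w]$.

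Suppose instead that $p\in A_\ell\setminus K$. Let $z$ be the point of $K\cap[p,w]$ nearest to $p$. Take $m\in S\setminus\{\ell\}$ and $y\in A_m\cap K$. The point $t=y\wedge z$ has $t^\ell=z^\ell$ and $t^m=y^m$. So (3) gives $y^m\ge z^m=w^m$, that is, $y=w$. Thus $A_m\cap K=\{w\}$ for each $m\in S\setminus\{\ell\}$.

In particular, such an edge $A_m$ is not contained in $K$. Repeating the argument from $A_m$ gives $A_\ell\cap K=\{w\}$ too.

We may therefore apply (3) with $z=w$ and $\delta=w^\ell$, for every $\ell\in S$. It shows that, for $t\in K_w$, the ratio $t^\ell/w^\ell$ is the same for all $\ell\in S$. Hence $K_w\subseteq\mathbb Rw$.

**Step 5: If $K_z\neq[0,z]$ for some $z\in K$, then $K\subseteq\mathbb Rz$.**

Assume $z\ge0$. By Step 4, $K_z\subseteq\mathbb Rz$. Since $K_z$ is closed, there are $\theta\in(0,1)$ and $q\in[0,\theta z]\setminus K$. For each $\ell$ with $z^\ell>0$, we have
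$$y\in K\ \text{ and }\ y^\ell\ge\theta z^\ell\quad\Longrightarrow\quad y\in\mathbb Rz.\tag{4}$$
Indeed, $y\wedge z=sz$ for some $s\ge\theta$, so $q\in[0,y]$. By Step 4, $K_y\subseteq\mathbb Ry$. As $K_y$ contains $sz\neq0$, (4) follows.

Suppose there is $w\in K\setminus\mathbb Rz$. We may assume $K_w\subseteq\mathbb Rw$. For otherwise $K_w=[0,w]$, and we can replace $w$ by one of the points $w^me_m$ that lies outside $\mathbb Rz$.

Choose $g\in\mathbb R^l$ with $g\cdot z>g\cdot w>0$, and choose $\ell$ with $g^\ell>0$ and $z^\ell>0$. Let
$$v(y)=\min\{g\cdot y,\ g\cdot w+\varepsilon(y^\ell-w^\ell)\},$$
with $\varepsilon>0$ so small that the second term is the smaller one at $z$. This function is weakly peaked at a vertex $p$ of the consumption set that maximizes $g\cdot y$. It satisfies
$$v(w)-v(sw)\ge(1-s)\,g\cdot w\quad(0\le s\le1),\qquad v(y)-v(z)\le\varepsilon(y^\ell-z^\ell).$$
Let $R_1$ be represented by $v-\eta\|\cdot-p\|^2$, with $\eta$ small. By the first inequality, $w$ is its unique best point in $K_w$. By the second, $y\,R_1\,z$ implies $y^\ell\ge\theta z^\ell$.

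Next choose $g'$ with $g'\cdot w=1$ and with $g'\cdot z>0$ so small that $g'\cdot y\le1/2$ on the bounded set $K\cap\mathbb Rz$. Let $R_2$ be represented by $g'\cdot y-\eta'\|y\|^2$, with $\eta'$ small. Then $z$ is its unique best point in $K_z$, and it ranks $w$ above all of $K\cap\mathbb Rz$.

By Step 2, $F(R_1,E_w)=w$ and $F(E_z,R_2)=z$. So $y=F(R_1,R_2)$ satisfies both $y\,R_2\,w$ and $y\,R_1\,z$. The second relation and (4) give $y\in\mathbb Rz$, which contradicts the first.

**Conclusion.** Suppose $K$ is not contained in a line through the origin. By Step 5, $K_y=[0,y]$ for all $y\in K$. Let $y=F(R_1,R_2)$. Then also $y=F(R_1,E_y)$, so $y$ is best for $R_1$ in $[0,y]$. The point $y\wedge p(R_1)$ lies in $[0,y]$ and in $[p(R_1),y]$, so it equals $y$. Hence $y\in[0,p(R_1)]$. ∎

The next two lemmas pass from two agents to $n$.

**Lemma 5.** *Let $\varphi\in\Phi^m$ meet the egalitarian lower bound.*

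*(i) Fix $i$, $R_i$ and $\ell$. If $\varphi_i^\ell(R_i,R_{-i})=0$ whenever at most one agent other than $i$ is active, then this holds for all $R_{-i}$.*

*(ii) If all the sets $K_{ij}$ lie in a linear subspace $V$, then so do all the bundles that $\varphi$ assigns.*

*Proof.* (i) We use induction on the number $m$ of active agents other than $i$. Let $m\geq2$, and suppose $\sigma=\varphi_i^\ell(R)>0$; the other sign is symmetric. When an active agent $k\ne i$ becomes inactive, both $i$ and $k$ receive $0$ of good $\ell$. By Remark 1, $\varphi_k^\ell(R)\le-\sigma$. Inactive agents receive $0$, so feasibility gives $-\sigma\le-m\sigma$, a contradiction.

(ii) Let $h\perp V$, and let $R_i$ be represented by $h\cdot y-\varepsilon\|y\|^2$. This preference ranks $0$ above every other feasible bundle in $V$. So $i$ receives $0$ whenever at most one other agent is active. By (i), she always receives $0$. Therefore every option $y$ of hers satisfies $h\cdot y\le\varepsilon\|y\|^2$. Since $\varepsilon>0$ and $h\perp V$ are arbitrary, $y\in V$. ∎

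**Lemma 6.** *Under the hypotheses of Theorem 2, all the sets $K_{ij}$ span the same subspace.*

*Proof.* Let $V_{ij}$ be the span of $K_{ij}$. Since $K_{ji}=-K_{ij}$, it suffices to prove $V_{ij}\subseteq V_{kj}$ for distinct $i,j,k$.

Suppose $y\in K_{ij}\setminus V_{kj}$. Choose $h\perp V_{kj}$ with $h\cdot y<0$. Let $R_j$ be represented by $h\cdot z-\varepsilon\|z\|^2$, with $\varepsilon$ so small that $-y\,P_j\,0$.

Let $i$ report $E_y$, let $j$ report $R_j$, and let the rest be inactive. The bundle $-y$ is an option for $j$. So her bundle is nonzero, and hence so is that of $i$.

Now let $k$ switch to $E_y$. By *equal treatment*, $i$ and $k$ receive a common bundle $s$. By *non-bossiness*, $s\ne0$.

Finally, let $i$ become inactive. Her bundle goes from $s$ to $0$. By *replacement monotonicity*, each nonzero coordinate of $k$'s bundle moves weakly away from zero. So $j$ now receives a nonzero vector of $V_{kj}$. She ranks it below $0$, contradicting Lemma 3. ∎

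We now study trade along a line. Fix $d\ne0$, not necessarily oblique, and let
$$\Lambda=X\cap\mathbb Rd=\{sd:-\alpha\le s\le\beta\}.$$
We identify $sd$ with $s$. Let $\mathcal R_\Lambda$ be the set of preferences in $\mathcal R$ whose peak is in $\Lambda$.

**Lemma 7.** *Assume the hypotheses of Theorem 2, and suppose $\varphi(R)\in\Lambda^n$ for all $R\in\mathcal R_\Lambda^n$. Let $R\in\mathcal R_\Lambda^n$ and $x=\varphi(R)$. If $x_i<\max_jx_j$, then $O_i(R_{-i})$ contains all points of $\Lambda$ slightly above $x_i$. If $x_i>\min_jx_j$, it contains all points of $\Lambda$ slightly below $x_i$.*

*Proof.* All profiles in this proof belong to $\mathcal R_\Lambda^n$. *Replacement monotonicity* applies to the scalar amounts, through any good $\ell$ with $d^\ell\ne0$.

Put $Q_i(R_{-i})=O_i(R_{-i})\cap\Lambda$. This set is closed and contains $0$. Let $\Gamma_i$ be the union of these sets over $R_{-i}$, and let $\underline R=E_{-\alpha}$. We argue for positive amounts. Negative amounts are symmetric, with $E_\beta$ in place of $\underline R$.

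**Step 1: If $y\in\Gamma_i$ and $y>0$, then $y\in Q_i(\underline R,\dots,\underline R)$. Moreover, with any preference with peak $y$, agent $i$ always receives an amount in $[0,y]$.**

Let $y\in Q_i(R_{-i})$, and let some $k\neq i$ switch to $\underline R$. Whatever $i$ reports, $k$ now takes her lowest option. So the amount of $k$ weakly falls, and that of $i$ weakly rises.

Suppose $y$ is no longer an option for $i$. By Lemma 1, some $R_i$ with peak $y$ ranks $0$ above all of her new options in $[y,\beta]$. With $R_i$ she receives $y$ before the switch, so she receives one of those options after it. This violates the lower bound. Switching the agents one at a time gives $y\in Q_i(\underline R,\dots,\underline R)$.

So any $R_i$ with peak $y$ receives $y$ against $(\underline R,\dots,\underline R)$. When another agent switches from $\underline R$ to any preference, her amount weakly rises and that of $i$ weakly falls. Thus $i$ never receives more than $y$. By the lower bound, she never receives less than $0$.

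**Step 2: If $w\in Q_i(R_{-i})$, $y\in\Gamma_i$ and $0<y<w$, then $y\in Q_i(R_{-i})$.**

Otherwise, Lemma 1 gives $R_i$ with peak $y$ that ranks $w$ above all of $Q_i(R_{-i})\cap[0,y]$. By Step 1, $i$ receives a point of that set. This contradicts (O1).

**Step 3: $\Gamma_i$ is an interval.**

By Step 1, $\Gamma_i\cap[0,\beta]$ is closed. Suppose it has a gap: $a,b\in\Gamma_i$ with $0\le a<b$, and no point of $(a,b)$ is in $\Gamma_i$.

Let all the others report $\underline R$. When $i$ reports $E_a$ she receives $a$, and each other agent receives $a'=-a/(n-1)$ by *equal treatment*. When she reports $E_b$ she receives $b$, and each other agent receives $b'=-b/(n-1)$. So $a',b'\in\Gamma_j$ for each $j\neq i$.

Starting from the second of these profiles, let all the others switch to $E_{b'}$. By (O2), nothing changes. Now let one agent $j\ne i$ switch to $E_{a'}$. By Step 2 for negative amounts, or by the lower bound if $a'=0$, she receives $a'$. Her amount thus rises by $(b-a)/(n-1)$.

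No agent $k\ne i,j$ receives more than before, by *replacement monotonicity*. None receives less than her peak $b'$, by Step 1. So $i$ receives $b-(b-a)/(n-1)$. Since $n\ge3$, this amount lies in $(a,b)$, a contradiction.

**Conclusion.** By Steps 2 and 3, each $Q_i(R_{-i})$ is an interval. Suppose $x_j>x_i$. Let $i$ report $R_j$, so that $i$ and $j$ receive a common amount $z$. If $z\le x_i$, then *replacement monotonicity* gives $j$ at least $x_j>z$, which is absurd. So $z>x_i$, and $[x_i,z]\subseteq Q_i(R_{-i})$. ∎

*Proof of Theorem 2.* By Lemma 3, $\varphi$ meets the *egalitarian lower bound*. Let $V$ be the common span given by Lemma 6.

**Case 1: $\dim V\le1$.** Choose $d\neq0$ with $V\subseteq\mathbb Rd$. By Lemma 5(ii), all bundles lie in $\Lambda=X\cap\mathbb Rd$.

Fix $R$ and $i$. Let $x=\varphi(R)$, and let $t_j$ be the best point of $R_j$ in $\Lambda$. By (O2), the allocation does not change when each $j\ne i$ switches to $E_{x_j}$, nor when $i$ then switches to $E_{x_i}$. So Lemma 7 applies to the option set of $i$ against these new reports, and $x_i$ is best for $R_i$ in that set.

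It follows that $x_i<t_i$ implies $x_i=\max_jx_j$, and that $x_i>t_i$ implies $x_i=\min_jx_j$. By Lemma 2, $U_i(t)$ lies between $x_i$ and $t_i$.

If $d$ is oblique, this is statement (ii). Otherwise we may take $d=e_\ell$, so that $t_j=p^\ell(R_j)$. Then (i) holds in good $\ell$. It holds in every other good $m$ because $\varphi_i^m(R)=0$ and $u_i^m(R)$ lies between $0$ and $p^m(R_i)$.

**Case 2: $\dim V\ge2$.** No $K_{ij}$ lies in a line through the origin. Lemmas 4 and 5(i) give, at every profile and for all $j$ and $m$,
$$p^m(R_j)=0\quad\Longrightarrow\quad\varphi_j^m(R)=0.\tag{5}$$

We claim that
$$y\in O_j(R_{-j})\quad\Longrightarrow\quad y^\ell e_\ell\in O_j(R_{-j}).\tag{6}$$
Let $j$ report the preference represented by $-|z^\ell-y^\ell|-\varepsilon\|z-y^\ell e_\ell\|^2$. By (5), she receives a bundle on the $\ell$-th axis. This bundle is at least as good as $y$, so it tends to $y^\ell e_\ell$ as $\varepsilon\to0$. Since option sets are closed, (6) follows.

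Fix $R$, $i$ and $\ell$, and let $x=\varphi(R)$. Let each $j\ne i$ in turn switch to the preference $E_{x_j^\ell e_\ell}$. By (6), she receives her new peak at the moment she switches. Her amount of good $\ell$ is unchanged, so by Remark 1 everyone's is.

At the resulting profile, (5) and feasibility imply that every agent $j$, including $i$, receives $x_j^\ell e_\ell$. This remains so if $i$ switches to $E_{x_i^\ell e_\ell}$. By (5), Lemma 7 applies with $d=e_\ell$.

If $x_i^\ell<\max_jx_j^\ell$, then $i$ has the option $(x_i^\ell+\delta)e_\ell$ for all small $\delta>0$. She would prefer it to $x_i^\ell e_\ell$ under $R_i$ if $p^\ell(R_i)>x_i^\ell$. So $x_i^\ell<p^\ell(R_i)$ implies $x_i^\ell=\max_jx_j^\ell$. Symmetrically, $x_i^\ell>p^\ell(R_i)$ implies $x_i^\ell=\min_jx_j^\ell$. Lemma 2, applied to each good, gives statement (i).

The final assertion of the theorem follows from single-peakedness in case (i), and from strict convexity in case (ii). ∎

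*The two-agent case of Corollary 2.* Let $n=2$, and let $\varphi$ be *strategy-proof*, *equally-treating* and not collinear. Lemmas 3 and 4 give $\varphi_i(R)\in[0,p(R_i)]$ for both agents. If $\varphi_i^\ell(R)<p^\ell(R_i)$, then $\varphi_i^\ell(R)\ge0$, so it is the larger of the two amounts of good $\ell$. The opposite case is symmetric. Lemma 2 then gives statement (i) of Theorem 2. ∎

### A.4 Proof of Theorem 3

Let $\varphi\in\Phi^m$ satisfy *equal treatment* and be undominated in $\Phi^m$. By Theorem 2, it is dominated by $u$ or by some $f^d$, with strict preference wherever the bundles differ. These rules belong to $\Phi^m$, so $\varphi$ equals the rule that dominates it.

Conversely, $u$ is strongly undominated in $\Phi^m$ by Corollary 1. It remains to treat $f^d$. Assume $d^1d^2\neq0$, and let $\psi\in\Phi^m$ dominate $f^d$. Then $\psi$ meets the *egalitarian lower bound*.

Fix $i\ne j$, keep all other agents inactive, and let $K_{ij}$ refer to $\psi$. Take $s>0$ small. When $i$ and $j$ report $E_{sd}$ and $E_{-sd}$, they receive their peaks under $f^d$, and hence under $\psi$. So $sd\in K_{ij}$.

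Suppose $K_{ij}\not\subseteq\mathbb Rd$. Let $R_i=E_{sd^1e_1}$ and $R_j=E_{-sd^2e_2}$. By Lemma 4, applied to each of the two agents, $\psi_i(R)$ lies on the first axis and $\psi_j(R)=-\psi_i(R)$ lies on the second. So $\psi_i(R)=0$.

However, $\tau_d(R_i)>0>\tau_d(R_j)$. So $f^d$ gives agent $i$ the bundle $\min\{\tau_d(R_i),-\tau_d(R_j)\}\,d$, which she strictly prefers to $0$. This contradicts $\psi\succcurlyeq f^d$.

Hence every $K_{ij}$ lies in $\mathbb Rd$. By Lemma 5(ii), so do all the bundles that $\psi$ assigns.

Fix any $R$, write $\psi_i(R)=s_id$, and put $t_i=\tau_d(R_i)$. If $\sum_it_i\ge0$, then $U_i(t)\le t_i$ for each $i$, and domination forces $s_i\ge U_i(t)$. Both lists sum to zero, so they coincide. The case $\sum_it_i\le0$ is symmetric. Therefore $\psi=f^d$. ∎
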